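\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[total={6.4in,8.6in}]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\Z}{\mathcal Z}
\newcommand{\Gap}{\operatorname{Gap}}

\title{\bf A Short Proof of $\sqrt T$-Consistent Value Estimation for Online Contextual Matrix Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Competitors who learn a game while playing it must estimate its value from data generated by their own changing strategies. For online contextual matrix games, Xiang, Wang and Cai showed that the doubly robust value estimator of their algorithm \emph{OnGameLearn} is $\sqrt T$-consistent. Their proof passes through matrix concentration, a central limit theorem for the payoff parameters, and a rate for the regularized saddle value. How much of this is needed? We give a short proof from two elementary lemmas. The first gives a crude rate for least squares by a scalar Chernoff bound. The second shows that the bias of the value estimator is \emph{quadratic} in the payoff error, so the crude rate suffices. One argument covers all three exploration strategies, with or without contexts. It also removes the margin assumption, permits regularization of order $t^{-1/4}$ in place of $t^{-1/2}$, and leads to Wald intervals for the game value.
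\end{abstract}

\section{Introduction}

Two rival sellers who adjust their prices customer by customer may want to know what their competition is worth at equilibrium. They see revenue only at the prices they actually post, and those prices depend on everything they have learned so far. The equilibrium must therefore be learned and evaluated from the same adaptively collected sample. This is the problem of \textbf{online value estimation in a game}.

For one decision maker the problem is well understood. \citet{chen} develop inference for linear contextual bandits, and \citet{shen} give doubly robust intervals for the optimal value. \citet{luedtke} analyze an online value estimator by splitting it into a martingale and a small remainder, a plan that we also follow. \citet{whitehouse} show that softmax smoothing can have negligible bias. For two players and logged data, \citet{abe} and \citet{ma} use debiasing to estimate or control exploitability.

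The closest work is \citet{xiang}, hereafter XWC, who introduced online contextual matrix games and the algorithm OnGameLearn. Their theory culminates in the $\sqrt T$-consistency of a doubly robust value estimator (their Theorem~15, and Theorem~7 without contexts). Theirs is the only proof we know. It uses a matrix Chernoff bound derived from Lieb's theorem, a self-normalized vector inequality, a continuity theorem for equilibrium correspondences, and the limit of each behavior policy. These lead to a central limit theorem for the parameters, which an envelope inequality converts into a rate for the saddle value. The chain is long because it bounds the value error \emph{linearly} by the payoff error, and so cannot afford to lose even a logarithm.

\underline{This raises a question}: \textit{does a sharp rate for the value require a sharp rate for the payoffs?} It does not. Suppose that a game $A$ has value $v$ and equilibrium $(x^*,y^*)$, and that $x,y$ use only the actions used by $x^*,y^*$. Each player is indifferent among those actions, so $x^\top Ay^*=x^{*\top}Ay=v$. Hence
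\begin{equation}\label{eq:key}
x^\top Ay-v=(x-x^*)^\top A(y-y^*).
\end{equation}
A payoff error of order $\sqrt{\log t/t}$ thus causes a bias of order $\log t/t$. The total bias, of order $\log^2T$, is far below $\sqrt T$.

\textbf{Contributions.} First, we turn this observation into a complete proof of both theorems of XWC. It uses none of their results and none of the tools listed above. Beyond textbook probability, it needs only the minimax theorem and strict complementarity for matrix games.

Second, the proof needs fewer hypotheses. It assumes no margin condition and no bound on the estimates, and it allows the regularization to decay more slowly.

Third, it shows that the estimator is a martingale average up to a small remainder. This yields confidence intervals for the optimal value, which XWC leave for future work.

Section~\ref{sec:frame} sets out the model and Section~\ref{sec:method} recalls the algorithm. Section~\ref{sec:theory} states the results, and Section~\ref{sec:conc} concludes. The proofs and the two lemmas are in the appendices.

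\section{Framework}\label{sec:frame}

This section fixes notation and describes the model of XWC.

\smallskip
\noindent\textbf{Notation and Preliminaries.} Write $[n]=\{1,\dots,n\}$, and let $\Delta_n$ be the probability simplex in $\mathbb R^n$. For a matrix, $\|A\|$ is the largest absolute entry. For a vector, $\|u\|$ is the Euclidean norm. The positive constants $C,\kappa$ are deterministic and may change from line to line. In almost sure (a.s.) statements, the constant in $O(\cdot)$ and the threshold in ``for large $t$'' may be random.

\subsection{Zero-sum Matrix Games}

In the game $A\in\mathbb R^{m\times k}$, the row player picks $x\in\Delta_m$ to minimize $x^\top Ay$, and the column player picks $y\in\Delta_k$ to maximize it. The Nash gap
\[
\Gap_A(x,y)=\max_j(A^\top x)_j-\min_i(Ay)_i
\]
is nonnegative and vanishes exactly at Nash equilibria. It satisfies $|\Gap_A-\Gap_B|\le2\|A-B\|$.

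We use the classical \emph{strict complementarity} property \citep{bks,jansen}. If $A$ has value $v$ and a unique equilibrium $(x^*,y^*)$, with supports $I$ and $J$, then
\begin{equation}\label{eq:strict}
\begin{aligned}
(Ay^*)_i&=v\quad(i\in I),&\qquad (Ay^*)_i&>v\quad(i\notin I),\\
(A^\top x^*)_j&=v\quad(j\in J),& (A^\top x^*)_j&<v\quad(j\notin J).
\end{aligned}
\end{equation}

\subsection{Online Contextual Zero-sum Matrix Games}

Let $\F_{t-1}$ contain the first $t-1$ rounds and any Gaussian draws that the algorithm makes for round $t$. The context $z_t\in\mathbb R^d$ is independent of $\F_{t-1}$ and has law $\mathcal P_z$, with support $\Z$. The players draw actions $(i_t,j_t)\in[m]\times[k]$ from an $\F_{t-1}$-measurable policy $\pi_t(\cdot,\cdot\mid z_t)$ and observe
\[
r_t=M(z_t)_{i_tj_t}+e_t,\qquad M(z)_{ij}=z^\top\beta^{ij}.
\]
Given $(\F_{t-1},z_t,i_t,j_t)$, the noise $e_t$ has mean zero and variance $\sigma_{i_tj_t}^2$. It is also sub-Gaussian: the conditional mean of $\exp(\alpha e_t)$ is at most $\exp(\alpha^2\sigma^2/2)$ for all real $\alpha$.

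Let $v(z)$ be the value of $M(z)$. The target is the \emph{optimal policy value} $V^*=\E\,v(z_1)$. A game without contexts is the case $d=1$, $z_t\equiv1$.

\section{The Method: OnGameLearn}\label{sec:method}

We recall the algorithm of XWC. It takes deterministic regularization parameters $\eta_t\ge0$ and exploration rates $\epsilon_t\in(0,1]$.

\smallskip
\noindent\textbf{Parameter estimates.} With $a_s^{ij}=\mathbb I\{i_s=i,j_s=j\}$, least squares gives
\[
S_t^{ij}=\sum_{s\le t}a_s^{ij}z_sz_s^\top,\qquad
\widehat\beta_t^{ij}=(S_t^{ij})^{-1}\sum_{s\le t}a_s^{ij}z_sr_s,\qquad
\widehat M_t(z)_{ij}=z^\top\widehat\beta_t^{ij}.
\]
While $S_t^{ij}$ is singular, quantities that involve its inverse may take any finite values determined by the past.

\smallskip
\noindent\textbf{Estimated Nash equilibrium.} Put $R_X(x)=\sum_ix_i\log x_i+\log m$ and $R_Y(y)=\sum_jy_j\log y_j+\log k$. For a matrix $B$ and $\eta\ge0$, let
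\begin{equation}\label{eq:L}
\mathcal L(x,y)=x^\top By+\eta R_X(x)-\eta R_Y(y).
\end{equation}
Let $X^*(B,\eta)$ minimize $\max_y\mathcal L$ and let $Y^*(B,\eta)$ maximize $\min_x\mathcal L$, with ties broken measurably. This pair is a saddle point of $\mathcal L$. The estimated strategies are
\[
\widehat\phi_t(z)=X^*(\widehat M_{t-1}(z),\eta_t),\qquad
\widehat\nu_t(z)=Y^*(\widehat M_{t-1}(z),\eta_t).
\]

\noindent\textbf{Behavior policy.} The exploratory matrix is
\[
\widetilde M_{t-1}(z)_{ij}=\widehat M_{t-1}(z)_{ij}+
\begin{cases}
0&\text{for $\epsilon$-Greedy},\\
c_t\{z^\top(S_{t-1}^{ij})^{-1}z\}^{1/2}&\text{for Upper Confidence Bound (UCB)},\\
\rho\,z^\top(S_{t-1}^{ij})^{-1/2}\varsigma_t^{ij}&\text{for Thompson Sampling (TS)}.
\end{cases}
\]
Here $c_t,\rho>0$ are tuning parameters, and the $\varsigma_t^{ij}$ are fresh standard Gaussian vectors.

An \emph{exploration map} at level $\epsilon_t$ is applied to $X^*(\widetilde M_{t-1}(z),\eta_t)$ and $Y^*(\widetilde M_{t-1}(z),\eta_t)$. For $\epsilon$-Greedy it sends $p\in\Delta_n$ to $(1-\epsilon_t)p+\epsilon_t\mathbf1/n$. For UCB and TS it is the Euclidean projection onto $\{q\in\Delta_n:\min_lq_l\ge\epsilon_t/n\}$. Calling the results $\widetilde\phi_t(z)$ and $\widetilde\nu_t(z)$, the policy is $\pi_t(i,j\mid z)=\widetilde\phi_t(z)_i\,\widetilde\nu_t(z)_j$.

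\smallskip
\noindent\textbf{Doubly robust value estimator.} The estimator is $\widehat V_T=T^{-1}\sum_{t\le T}\psi_t$, where
\[
\psi_t=\widehat\phi_t(z_t)^\top\widehat M_{t-1}(z_t)\widehat\nu_t(z_t)
+w_t\{r_t-\widehat M_{t-1}(z_t)_{i_tj_t}\},\qquad
w_t=\frac{\widehat\phi_t(z_t)_{i_t}\widehat\nu_t(z_t)_{j_t}}{\pi_t(i_t,j_t\mid z_t)}.
\]

\section{Theoretical Results}\label{sec:theory}

We first state the consistency theorem and then its consequence for inference. The three assumptions below are among those of XWC. They require uniqueness for all $z\sim\mathcal P_z$, which we take to mean every point of the support.

\begin{assumption}[Boundedness]\label{as:b}
The support $\Z$ is bounded, and $\E(z_1z_1^\top)\succeq\lambda I_d$ for some $\lambda>0$.
\end{assumption}

\begin{assumption}[Uniqueness]\label{as:u}
For each $z\in\Z$, the game $M(z)$ has exactly one Nash equilibrium $(\phi^*(z),\nu^*(z))$.
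\end{assumption}

\begin{assumption}[Exploration]\label{as:e}
The rates $\epsilon_t$ are non-increasing and $t\epsilon_t^2/\log t\to\infty$. For UCB, also $c_t/(\epsilon_{t-1}\sqrt{t-1})\to0$. For $\epsilon$-Greedy with $d=1$, the weaker growth condition $t\epsilon_t^2\to\infty$ is allowed.
\end{assumption}

We write $I(z)$ and $J(z)$ for the supports of $\phi^*(z)$ and $\nu^*(z)$. They need not be full.

\begin{theorem}[\textbf{$\sqrt T$-consistency of value estimator}]\label{thm:main}
Suppose that Assumptions~\ref{as:b}--\ref{as:e} hold and $\eta_t=O(t^{-1/4})$. Then, under each of $\epsilon$-Greedy, UCB and TS,
\[
\sqrt T\,(\widehat V_T-V^*)=O_p(1).
\]
\end{theorem}

Theorem~\ref{thm:main} contains Theorem~15 of XWC, and with $z_t\equiv1$ it contains their Theorem~7. Those results assume in addition that the estimates are bounded, that $\eta_t=O(t^{-1/2})$, and that a margin condition holds. The margin condition asks that either all equilibrium probabilities be bounded below, or unused actions stay unused when $(M(z),0)$ is perturbed to a nearby $(B,\eta)$. The proof of Theorem~\ref{thm:main} is in Section~\ref{app:main}.

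\begin{remark}
XWC describe their objective as strongly convex--strongly concave and use the signs of \eqref{eq:L} in their regret proof. Their displayed definition has the two regularization signs reversed. Our proof gives their theorems under that reading too. The signs matter only in \eqref{eq:leak}, which bounds the probability of unused actions. Under their margin condition, either there are no such actions or that probability is zero.
\end{remark}

For inference, let $\pi_\infty(\cdot,\cdot\mid z)$ be the policy obtained by applying the exploration map at level $\lim_t\epsilon_t$ to $\phi^*(z)$ and $\nu^*(z)$.

\begin{corollary}[\textbf{Asymptotic normality of value estimator}]\label{cor:clt}
Suppose that Assumptions~\ref{as:b}--\ref{as:e} hold and $\eta_t=o(t^{-1/4})$. Then $\sqrt T(\widehat V_T-V^*)\stackrel{D}{\to}\mathcal N(0,\omega^2)$, where, with $z\sim\mathcal P_z$,
\[
\omega^2=\operatorname{Var}v(z)+\E\sum_{i\in I(z),\,j\in J(z)}
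\frac{\{\phi^*(z)_i\,\nu^*(z)_j\}^2\sigma_{ij}^2}{\pi_\infty(i,j\mid z)}.
\]
Moreover, $\widehat\omega_T^2=T^{-1}\sum_{t\le T}(\psi_t-\widehat V_T)^2\stackrel{p}{\to}\omega^2$.
\end{corollary}

When $\omega>0$, the interval $\widehat V_T\pm1.96\,\widehat\omega_T/\sqrt T$ therefore has asymptotic coverage $95\%$. The corollary is proved in Section~\ref{app:clt} and plays no part in the proof of Theorem~\ref{thm:main}.

\section{Conclusion}\label{sec:conc}

The value estimator of OnGameLearn is $\sqrt T$-consistent because indifference at equilibrium cancels its first-order bias. Once this is used, a logarithmically loose bound for least squares is enough, and a limit law follows with little extra work. Our constants depend on the game, and we use uniqueness throughout the support of the contexts. Allowing ties on a small set of contexts is a natural next step.

\appendix
\numberwithin{equation}{section}

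\bigskip
\noindent Section~\ref{app:beh} records one inequality shared by the three exploration strategies. Section~\ref{app:proofs} proves the results of Section~\ref{sec:theory} from two lemmas, which are stated and proved in Section~\ref{app:aux}.

\section{Behavior Policy}\label{app:beh}

Let $\widetilde p$ be the image of $p\in\Delta_n$ under either exploration map at level $\epsilon$. The projection has coordinates $\max\{p_l-\tau,\epsilon/n\}$, with $\tau\ge0$ chosen to make their sum one. Thus both maps are continuous in $(p,\epsilon)$, and both satisfy $\epsilon/n\le\widetilde p_l\le p_l+\epsilon/n$. Summing the upper bound over the coordinates other than $l$ gives $p_l\le\widetilde p_l+(n-1)\epsilon/n\le n\widetilde p_l$. Therefore
\begin{equation}\label{eq:floor}
\widetilde p_l\ge\max\{p_l,\epsilon\}/n.
\end{equation}

\section{Proof of Theoretical Results}\label{app:proofs}

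\subsection{$\sqrt T$-consistency of Value Estimator (Theorem~\ref{thm:main})}\label{app:main}

\begin{proof}
\textbf{Step 1: the weights are eventually bounded.} Take $\delta$ from Lemma~\ref{lem:game}, and let $E_t\in\F_{t-1}$ be the event
\[
\sup_{z\in\Z}\max\bigl\{\|\widehat M_{t-1}(z)-M(z)\|,\ \|\widetilde M_{t-1}(z)-M(z)\|\bigr\}+\eta_t\le\delta.
\]
By Lemma~\ref{lem:ls}, a.s.\ $\widehat M_t\to M$ uniformly on $\Z$, and $S_t^{ij}\succeq\kappa t\epsilon_t^2I_d$ for large $t$. By Borel--Cantelli, $\|\varsigma_t^{ij}\|=O(\sqrt{\log t})$ a.s. The UCB and TS perturbations are therefore, uniformly on $\Z$,
\[
O\Bigl(\frac{c_t}{\epsilon_{t-1}\sqrt{t-1}}\Bigr)
\qquad\text{and}\qquad
O\Bigl(\frac{\sqrt{\log t}}{\epsilon_{t-1}\sqrt{t-1}}\Bigr),
\]
and they vanish by Assumption~\ref{as:e}. So a.s.\ $E_t$ occurs for all large $t$.

On $E_t$, apply Lemma~\ref{lem:game}(b) and \eqref{eq:floor}. If $i\in I(z)$, then $\widetilde\phi_t(z)_i\ge\kappa$. If $i\notin I(z)$, then
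\[
\widehat\phi_t(z)_i\le C\eta_t^2\le Ct^{-1/2}\le C\epsilon_t\le C\widetilde\phi_t(z)_i.
\]
The column player satisfies the same bounds. Hence, on $E_t$,
\begin{equation}\label{eq:good}
\pi_t(i,j\mid z)\ge\kappa\ \text{ on }I(z)\times J(z),
\qquad
\frac{\widehat\phi_t(z)_i\,\widehat\nu_t(z)_j}{\pi_t(i,j\mid z)}\le C\ \text{ for all }i,j.
\end{equation}

\textbf{Step 2: the total bias is small.} Fix $(i,j)$, and put
\[
\Z_{ij}=\{z\in\Z:i\in I(z),\,j\in J(z)\},\qquad
G=\int_{\Z_{ij}}zz^\top d\mathcal P_z,\qquad
u_t=\widehat\beta_t^{ij}-\beta^{ij}.
\]
By \eqref{eq:good}, the matrix $W_t^{ij}$ in Lemma~\ref{lem:ls} satisfies $W_t^{ij}\succeq\kappa tG$ for large $t$. That lemma then gives $u_t^\top Gu_t=O(\log t/t)$ a.s. Almost every $z\in\Z_{ij}$ is orthogonal to $\ker G$, and every such $z$ satisfies $(z^\top u)^2\le Cu^\top Gu$ for all $u$. Consequently, a.s.,
\[
\max_{i\in I(z_t),\,j\in J(z_t)}\bigl|\widehat M_{t-1}(z_t)_{ij}-M(z_t)_{ij}\bigr|^2=O(\log t/t).
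\]
Lemma~\ref{lem:game}(c) now bounds the bias of round $t$:
\begin{equation}\label{eq:bias}
b_t:=\widehat\phi_t(z_t)^\top M(z_t)\widehat\nu_t(z_t)-v(z_t)=O(\log t/t+\eta_t^2)\quad\text{a.s.}
\end{equation}

\textbf{Step 3: the rest is a martingale.} As XWC do, we discard the finitely many rounds in which the weights may be large. Let $\xi_t=\mathbb I(E_t)(\psi_t-b_t-V^*)$. On $E_t$, averaging over the actions and the noise gives
\[
\E(\psi_t\mid\F_{t-1},z_t)=\widehat\phi_t(z_t)^\top M(z_t)\widehat\nu_t(z_t)=b_t+v(z_t).
\]
Thus $\E(\xi_t\mid\F_{t-1})=0$. By \eqref{eq:good} and the definition of $E_t$, we have $|\xi_t|\le C(1+|e_t|)$. So $\E(\sum_{t\le T}\xi_t)^2\le CT$. Step~1 and \eqref{eq:bias} give
\begin{equation}\label{eq:expansion}
T(\widehat V_T-V^*)=\sum_{t\le T}\xi_t+O\Bigl(\log^2T+\sum_{t\le T}\eta_t^2\Bigr)\quad\text{a.s.}
\end{equation}
The first term is $O_p(\sqrt T)$ by Chebyshev's inequality, and the second is $O(\sqrt T)$.
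\end{proof}

\subsection{Asymptotic Normality of Value Estimator (Corollary~\ref{cor:clt})}\label{app:clt}

\begin{proof}
The remainder in \eqref{eq:expansion} is now $o(\sqrt T)$. On $E_t$,
\[
\bigl|\xi_t-\{v(z_t)-V^*+w_te_t\}\bigr|\le C\sup_{z\in\Z}\|\widehat M_{t-1}(z)-M(z)\|,
\]
and the right side tends to zero a.s. Hence, a.s.,
\[
\E(\xi_t^2\mid\F_{t-1})=\operatorname{Var}v(z)+\int\sum_{i,j}
\frac{\{\widehat\phi_t(z)_i\widehat\nu_t(z)_j\}^2\sigma_{ij}^2}{\pi_t(i,j\mid z)}\,d\mathcal P_z+o(1).
\]
By Step~1, Lemma~\ref{lem:game}(a) and continuity of the exploration maps, a.s.\ $(\widehat\phi_t,\widehat\nu_t,\pi_t)\to(\phi^*,\nu^*,\pi_\infty)$ at every $z\in\Z$. By \eqref{eq:good}, each summand is eventually at most $C\widehat\phi_t(z)_i\widehat\nu_t(z)_j$. It is therefore bounded, and it tends to zero outside $I(z)\times J(z)$. Bounded convergence gives $\E(\xi_t^2\mid\F_{t-1})\to\omega^2$ a.s. Also $\sup_t\E\xi_t^4<\infty$.

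For martingale differences with these two properties, the martingale central limit theorem \citep[Corollary~3.1]{hall} gives $T^{-1/2}\sum_{t\le T}\xi_t\stackrel{D}{\to}\mathcal N(0,\omega^2)$. This proves the first claim.

Chebyshev's inequality for the martingale differences $\xi_t^2-\E(\xi_t^2\mid\F_{t-1})$ gives $T^{-1}\sum_{t\le T}\xi_t^2\stackrel{p}{\to}\omega^2$. The second claim follows because $\psi_t-V^*-\xi_t\to0$ a.s.\ and $\widehat V_T\stackrel{p}{\to}V^*$.
\end{proof}

\section{Auxiliary Results}\label{app:aux}

The first lemma is a bound of the kind proved by \citet{lai}. We derive it by the excess-loss argument familiar from contextual bandits \citep{agarwal,russo}. Applying the same inequality at $u$ and $-u$ also controls the design matrix.

\begin{lemma}[Crude rate for least squares]\label{lem:ls}
Suppose that Assumptions~\ref{as:b} and~\ref{as:e} hold. Fix $(i,j)$ and let
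\[
W_t^{ij}=\sum_{s\le t}\int\pi_s(i,j\mid z)\,zz^\top d\mathcal P_z.
\]
Then a.s.\ $\widehat\beta_t^{ij}\to\beta^{ij}$ and, for large $t$,
\[
8S_t^{ij}\succeq W_t^{ij}\succeq\frac{\lambda t\epsilon_t^2}{mk}I_d,
\qquad
(\widehat\beta_t^{ij}-\beta^{ij})^\top W_t^{ij}(\widehat\beta_t^{ij}-\beta^{ij})\le C\log t.
\]
\end{lemma}

\begin{proof}
Drop the superscripts. The lower bound on $W_t$ follows from \eqref{eq:floor}. The squared loss at $\beta+u$ exceeds that at $\beta$ by the convex function
\[
\ell_t(u)=\sum_{s\le t}a_s\{(z_s^\top u)^2-2e_sz_s^\top u\}.
\]
Choose $\theta>0$ with $4\theta\sigma^2\le1$ and $\theta\|z\|^2\le1$ on $\Z$. Fix $\|u\|\le1$ and put $q_s=a_s(z_s^\top u)^2$. Sub-Gaussianity and the inequality $e^{-x}\le1-x/2$ on $[0,1]$ give
\[
\E\bigl(e^{-\theta\{\ell_s(u)-\ell_{s-1}(u)\}}\mid\F_{s-1}\bigr)
\le\E\bigl(e^{-\theta q_s/2}\mid\F_{s-1}\bigr)
\le e^{-\theta\E(q_s\mid\F_{s-1})/4}.
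\]
So $N_t(u)=\exp[\theta\{u^\top W_tu/4-\ell_t(u)\}]$ is a supermartingale with $N_0(u)=1$.

Take a $t^{-2}$-net of the unit ball with at most $(3t^2)^d$ points. By Markov's inequality and Borel--Cantelli, a.s.\ $N_t\le t^{2d+2}$ on the net for large $t$. Also a.s.\ $|e_s|\le s$ for large $s$, so $\log N_t$ is $Ct^2$-Lipschitz on the ball for large $t$. Thus a.s., for large $t$,
\begin{equation}\label{eq:loss}
\ell_t(u)\ge u^\top W_tu/4-C\log t\qquad\text{for all }\|u\|\le1.
\end{equation}

Fix $h\in\{1,1/2,1/3,\dots\}$. If $t\epsilon_t^2/\log t\to\infty$, then \eqref{eq:loss} implies that, for large $t$,
\begin{equation}\label{eq:sphere}
\ell_t(u)\ge u^\top W_tu/8>0\qquad\text{for all }\|u\|=h.
\end{equation}
When $d=1$, \eqref{eq:sphere} needs only $t\epsilon_t^2\to\infty$, because the two nonnegative supermartingales $N_t(\pm h)$ are a.s.\ bounded.

Since $\ell_t(u)+\ell_t(-u)=2u^\top S_tu$, \eqref{eq:sphere} gives $S_t\succeq W_t/8$. Since $\ell_t$ is convex and $\ell_t(0)=0$, it also places the minimizer $\widehat\beta_t-\beta$ inside the ball of radius $h$. This proves consistency. Finally, apply \eqref{eq:loss} at the minimizer, where $\ell_t\le0$.
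\end{proof}

The second lemma is deterministic. For $\eta=0$, part~(b) expresses the known stability of the support of a unique equilibrium; see \citet{jansen} and \citet[Lemma~5]{viossat}. A gap bound like \eqref{eq:gap} also appears in the regret analysis of XWC.

\begin{lemma}[Quadratic bias]\label{lem:game}
Suppose that Assumptions~\ref{as:b} and~\ref{as:u} hold, and write $(x,y)=(X^*(B,\eta),Y^*(B,\eta))$.
\begin{enumerate}
\item[\textnormal{(a)}] For each $z\in\Z$, $(x,y)\to(\phi^*(z),\nu^*(z))$ as $(B,\eta)\to(M(z),0)$.
\end{enumerate}
Moreover, there are $\delta,\kappa,C>0$ such that the following hold whenever $z\in\Z$ and $\|B-M(z)\|+\eta\le\delta$.
\begin{enumerate}
\item[\textnormal{(b)}] We have $x_i\ge\kappa$ for $i\in I(z)$ and $x_i\le C\eta^2$ for $i\notin I(z)$. The same holds for $y$ and $J(z)$.
\item[\textnormal{(c)}] With $D=\max_{i\in I(z),\,j\in J(z)}|B_{ij}-M(z)_{ij}|$,
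\[
|x^\top M(z)y-v(z)|\le C(D^2+\eta^2).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The objective \eqref{eq:L} differs from its bilinear part by at most $\eta\log(mk)$. Each of $x$ and $y$ therefore guarantees the value of $B$ to within $2\eta\log(mk)$, so
\begin{equation}\label{eq:gap}
\Gap_B(x,y)\le4\eta\log(mk).
\end{equation}
Every limit point of $(x,y)$ thus has zero gap in $M(z)$, and uniqueness proves (a).

Since $\Z$ is compact, it suffices to prove (b) and (c) for $(z,B,\eta)$ in a neighborhood of $(z_0,M(z_0),0)$, for each fixed $z_0\in\Z$. Put $I=I(z_0)$ and $J=J(z_0)$.

(b) By (a), the coordinates of $x$ in $I$ stay bounded below. By (a) and \eqref{eq:strict}, there is $\gamma>0$ such that, in a small enough neighborhood, $(By)_i\ge(By)_{i'}+\gamma$ for all $i\notin I$ and $i'\in I$. If $\eta=0$, then $x$ is a best response to $y$, so it vanishes outside $I$. If $\eta>0$, minimizing \eqref{eq:L} over $x$ gives $x_i\propto\exp\{-(By)_i/\eta\}$. Hence
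\begin{equation}\label{eq:leak}
x_i\le e^{-\gamma/\eta}\le C\eta^2\qquad(i\notin I).
\end{equation}
The argument for $y$ is symmetric. Now take $(B,\eta)=(M(z),0)$. This shows that $I(z)=I$ and $J(z)=J$, and that the positive coordinates of $x^*=\phi^*(z)$ and $y^*=\nu^*(z)$ are at least $\kappa$. Part (b) follows.

(c) Move the mass that $x$ and $y$ place outside $I$ and $J$ onto those sets. By (b), this changes $x^\top M(z)y$ and $\Gap_B(x,y)$ by at most $C\eta^2$. We may thus regard $x,x^*$ as probability vectors on $I$, and $y,y^*$ as probability vectors on $J$.

Let $A$ be the $I\times J$ block of $M(z)$ and let $v=v(z)$, so that $Ay^*=v\mathbf1$ and $A^\top x^*=v\mathbf1$. Deleting unused rows and columns cannot increase a gap, so \eqref{eq:gap} gives
\[
g:=\Gap_A(x,y)\le C(D+\eta).
\]
Because $\max_j(A^\top x)_j\ge x^\top Ay^*=v$, every entry of $A(y-y^*)=Ay-v\mathbf1$ is at least $-g$. These entries average to zero under the weights $x_i^*\ge\kappa$, so each is at most $g/\kappa$. Together with the symmetric argument, this gives
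\begin{equation}\label{eq:res}
\|A(y-y^*)\|\le Cg,\qquad\|A^\top(x-x^*)\|\le Cg.
\end{equation}

At $z=z_0$, the map $A^\top$ is injective on $\{h:\mathbf1^\top h=0\}$. Indeed, suppose that it sends a nonzero such $h$ to zero. For small $\alpha>0$, the probability vector $\phi^*(z_0)+\alpha h$ pays $v(z_0)$ against each column in $J$, and by \eqref{eq:strict} it pays less against the others. It is then a second optimal strategy, contrary to uniqueness.

An injective linear map is bounded below, and remains so under small perturbations. So for $z$ near $z_0$, \eqref{eq:res} gives $\|x-x^*\|\le Cg$. By \eqref{eq:key} and \eqref{eq:res},
\[
|x^\top Ay-v|\le\|x-x^*\|\,\|A(y-y^*)\|\le Cg^2\le C(D^2+\eta^2).\qedhere
\]
\end{proof}

\end{document}
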